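\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Inapproximability of Optimal Mechanism Design\\ for Budget-Additive, OXS and Coverage Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the possible valuations of an additive or a unit-demand bidder are listed explicitly, linear programming finds a revenue-optimal mechanism, however her item values are correlated. Daskalakis, Deckelbaum and Tzamos showed that capping an additive bidder's value by a private budget makes exact optimization {\tt NP}-hard. We show that it also rules out approximation. For a single budget-additive bidder with an explicitly listed prior over $n$ items, and for every $\epsilon>0$, approximating the optimal revenue within $n^{1-\epsilon}$ is {\tt NP}-hard. No efficient mechanism of any format achieves this factor unless ${\tt NP}={\tt RP}$. This holds even if the budget is independent of the item values. In contrast, a known budget admits a $2$-approximation, and known item values admit a fully polynomial-time approximation scheme.

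We prove the same bound for OXS valuations and for coverage valuations. For these two classes we also rule out a factor of $k^{1-\epsilon}$, where $k$ is the number of valuations in the prior, while a single price for the grand bundle achieves a factor of $k$. Polynomial lower bounds were previously known for general submodular and general matroid-based valuations. Our hard priors correlate the items and have values in an exponentially large range, which polynomial lower bounds require.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a seller has $n$ items, one bidder, and a list of the $k$ valuations that the bidder may have, with their probabilities. The seller wants a mechanism of high expected revenue. If the valuations are all additive, or all unit-demand, an optimal mechanism can be found in polynomial time, and this extends to many bidders~\cite{BCKW,CDW12}. It is natural to ask how far beyond these two classes efficient algorithms reach, if we are content with an approximation.

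Perhaps the smallest step is to let an additive bidder become satiated. A \emph{budget-additive} bidder has item values $x_1,\dots,x_n$ and a budget $B$, and values a set $S$ at $\min\{\sum_{i\in S}x_i,\,B\}$. Daskalakis, Deckelbaum and Tzamos~\cite{DDT} proved that exact revenue maximization for such a bidder is {\tt NP}-hard. Their reduction is from subset sum, and its instances can be approximated arbitrarily well (see Section~\ref{sec:alg}). One might hope that this is typical, since demand queries to such a bidder are knapsack problems, and two such valuations can be approximately compared by dynamic programming. Strong lower bounds for revenue have needed the much richer classes of submodular~\cite{CDW13} or matroid-based~\cite{CW} valuations.

In this paper we show that the budget alone is enough. Let $L$ be the number of different budgets in the prior. Let $H$ be the ratio between the largest and the smallest possible value for the grand bundle.

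\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2)$. For a single budget-additive, quasi-linear bidder with an explicitly listed prior, optimal mechanism design is inapproximable (Definition~\ref{def:inapprox}) within each of the factors
\[
n^{1-\epsilon},\qquad L^{1-\epsilon},\qquad (1+\ln H)^{1-\epsilon},\qquad k^{1/2-\epsilon}.
\]
The first three bounds hold even if the budget is independent of the vector of item values.

Moreover, when the budget may depend on the values, it is {\tt NP}-hard to distinguish priors for which a single price for the grand bundle is exactly optimal from priors for which every such price loses a factor of $n^{1-\epsilon}$.

All of this is true even if each valuation has at most three different item values.
\end{theorem}

\noindent The theorem makes two contributions. First, it determines the approximability of the problem in terms of $L$ and of $H$, up to the $\epsilon$ in the exponent: the factors $L+1$ and $1+\ln H$ are easy to achieve, the latter by selling the grand bundle. Second, its proof gives a way to amplify hardness inside a narrow class of valuations. The same approach applies to OXS and coverage valuations, two other standard subclasses of the submodular valuations.

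\subsection{The Optimal Mechanism Design Problem}\label{sec:problem}

We use the framework of~\cite{DDT}, which restricts neither the format nor the encoding of the mechanism.

\medskip\noindent{\sc Input:} A set $N$ of $n$ items and a list of $k$ valuations, or \emph{types}, with rational probabilities. Numbers are written in binary. A budget-additive type is given by its item values and its budget. An \emph{OXS} type is given by a weighted bipartite graph between the items and a set of slots, and values $S$ at the largest weight of a matching of items of $S$ to slots. A \emph{coverage} type is given by a weighted universe and a subset of it for each item, and values $S$ at the weight of the union of the subsets of its items. In each of our OXS and coverage types, all weights are equal.

\smallskip\noindent{\sc Desired Output:} A possibly randomized mechanism whose expected revenue is close to $\OPT$, the maximum over all mechanisms. An \emph{efficient solution} is a pair of algorithms that run in expected time polynomial in the size of the instance. Algorithm $\mathcal C$ computes an encoding of a mechanism. Algorithm $\mathcal S$ takes the instance, the encoding and a type, and samples the allocation and price that result when a bidder of that type plays optimally.

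\begin{definition}\label{def:inapprox}
A family of instances is \emph{inapproximable within $\rho$} if (i) it is {\tt NP}-hard to compute a number between $\OPT/\rho$ and $\OPT$, and (ii) unless ${\tt NP}={\tt RP}$, no efficient solution has expected revenue at least $\OPT/\rho$ on every instance.
\end{definition}

\begin{remark}
The hardness for budget-additive bidders in~\cite{DDT} comes from the bidder's own demand problem. Ours does not. With three different item values, a demand query is answered by trying all numbers of items of each value and taking the cheapest ones.
\end{remark}

\subsection{Techniques}\label{sec:techniques}

Large gaps in revenue arise when the bidder's values are spread over many scales~\cite{BCKW,HN}. Suppose there are $K$ levels, where level $\ell$ has values of order $2^\ell$ and probability of order $2^{-\ell}$. A price for the grand bundle collects the surplus of about one level. To collect from all levels, the seller needs an offer for each level that the higher levels find inferior to their own offers. We want such offers to exist only if some graph has a large independent set. Otherwise, after rescaling, each level should like every set at least as much as the level below it.

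There are two obstacles. The first is that the difference of two budget-additive valuations can be maximized efficiently up to an inverse-polynomial fraction of their budgets. So we must compare a type with an \emph{average} of many types on the next level. We use a block of items with one item per vertex of the graph. On the next level a random vertex loses a little value, and each of its neighbors becomes worth the entire budget. Only a set containing a large independent set can lose value on average.

The second obstacle is that each of these random types must in turn be compared with the level above it. If later levels remember every random choice, the prior has exponentially many types. They can forget a choice by raising all values in its block to the budget, but then they like the independent set even more than the type to whom it was offered.

Here the budget helps. We make the independent set worth exactly one unit less than the budget, so forgetting raises its value by only one unit. The hardness of approximating independent sets lets the loss in value be polynomially many units. A lottery over the independent sets of many blocks is therefore unattractive to any type that sees a loss in just one of them. Finally, we put the blocks on the nodes of a tree of constant depth whose leaves are the levels. A type remembers only the choices on its path from the root, and one small lottery deters all higher levels at once. In more detail:

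\begin{itemize}
\item In Section~\ref{sec:ladder} we define priors with many levels, called ladders, and bound their optimal revenue from both sides.
\item In Section~\ref{sec:block} we analyze one random block.
\item In Section~\ref{sec:tree} we arrange the blocks on a tree and construct the lotteries.
\item In Section~\ref{sec:proof} we complete the reduction and make the budget independent of the values.
\end{itemize}

\subsection{Related Work}\label{sec:related}

For exact optimization, Dobzinski, Fu and Kleinberg~\cite{DFK} proved {\tt NP}-hardness for an OXS bidder, and~\cite{DDT} adapted their argument to a budget-additive bidder. The main result of~\cite{DDT} is {\tt \#P}-hardness for an additive bidder with independent values, recently extended to identically distributed values~\cite{LLW}. Those priors have exponentially many types. With independent items, simple mechanisms earn a constant fraction of the optimum, even from a subadditive bidder~\cite{BILW,RW}.

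The closest work concerns approximation with explicit priors. Cai, Daskalakis and Weinberg~\cite{CDW13} ruled out every polynomial factor in $n$ for a general monotone submodular bidder, unless ${\tt NP}={\tt RP}$. Under the same assumption, Collina and Weinberg~\cite{CW} ruled out $n^{1-\epsilon}$ for matroid-based valuations with $k\le n$. Both relate revenue to differences of consecutive valuations in a sequence, and our ladders are a randomized version of this idea. The reduction of~\cite{CW} builds its sequence from disjoint unions and truncations. Budget-additive valuations are not closed under the first operation, and OXS and coverage valuations are not closed under the second. We know of no earlier result that excludes a constant-factor approximation for any of these three classes.

Our two revenue bounds use known methods. The lower bound is the pricing argument of Briest et al.~\cite{BCKW} and of Hart and Nisan~\cite{HN}. The upper bound is Myerson's calculation~\cite{Myerson} along a flow of incentive constraints, as in~\cite{CDW16}, and is related to the condition of Haghpanah and Hartline~\cite{HH} for the optimality of pure bundling. The new ingredient is the construction of the ladders.

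\subsection{Further Results and Discussion}

Theorem~\ref{thm:beyond} in Section~\ref{sec:beyond} shows that OXS bidders and coverage bidders are inapproximable within $n^{1-\epsilon}$ and within $k^{1-\epsilon}$. Our OXS types are scaled rank functions of transversal matroids, so this strengthens the hardness theorem of~\cite{CW}. For coverage bidders we also get a nearly tight bound when $k$ is a large constant and all values are polynomially bounded.

Theorem~\ref{thm:alg} in Section~\ref{sec:alg} collects the simple algorithms that complement our lower bounds. In particular, it shows that Theorem~\ref{thm:main} needs uncertainty about both the budget and the values.

\section{Preliminaries}\label{sec:prelim}

All valuations are monotone, with $v(\emptyset)=0$ and $v(N)>0$. A \emph{lottery} $A$ is a random set of items, and $v(A)$ is its expected value. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$.

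Under optimal play, a mechanism of any format gives each type $v$ a lottery $A_v$ at an expected price $\tau_v$. A bidder can imitate another type or stay home, so for all types $v,w$,
\[
v(A_v)-\tau_v\ \ge\ v(A_w)-\tau_w\quad\text{(IC)},\qquad\qquad v(A_v)-\tau_v\ \ge\ 0\quad\text{(IR)}.
\]
Our upper bounds on revenue use only these inequalities. Our lower bounds use menus of priced lotteries, from which the bidder takes at most one.

Let $\alpha(G)$ be the size of a largest independent set of a graph $G$. Throughout, $r$ is the number of vertices of $G$, and is assumed to be large compared to all constants. We use the {\tt NP}-hardness of {\sc Clique} and the following two results.

\begin{fact}[\cite{Hastad,Zuckerman}]\label{fact:large}
For every $\delta\in(0,1/2)$, it is {\tt NP}-hard to distinguish $\alpha(G)\ge r^{1-\delta}$ from $\alpha(G)\le r^{\delta}$.
\end{fact}

\begin{fact}[\cite{ALMSS}]\label{fact:pcp}
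There are constants $0<a_0<c_0<1$ such that it is {\tt NP}-hard to distinguish $\alpha(G)\ge c_0r$ from $\alpha(G)\le a_0r$.
\end{fact}

\subsection{Our Proof Plan}

From a graph we build a prior for which selling the grand bundle earns a known amount $V$. We define \emph{violations}, which are efficiently recognizable sets that can exist only for yes-instances. We show that any mechanism earning much more than $V$ must allocate violations, and that for a yes-instance some mechanism does earn much more than $V$. Together these give both parts of Definition~\ref{def:inapprox}.

\section{Ladders of Types}\label{sec:ladder}

\subsection{Ladders as Priors}

\begin{definition}
A \emph{ladder} of height $K$ and cap $V$ is a sequence $F_0,\dots,F_{K-1}$ of finitely supported distributions over valuations with $v(N)=V$, together with a coupling $(v_\ell,v_{\ell+1})$ of $F_\ell$ and $F_{\ell+1}$ for each $\ell\le K-2$. For such an $\ell$ and $v$ in the support of $F_\ell$, a set $S$ is a \emph{violation} for $(\ell,v)$ if
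\[
v(S)\ >\ \E[\,v_{\ell+1}(S)\mid v_\ell=v\,].
\]
\end{definition}

A ladder and an integer $\beta\ge2$ define a prior $P_\beta$. We draw a \emph{level} $\ell\in\{0,\dots,K-1\}$ with probability proportional to $\beta^{-\ell}$, draw $v$ from $F_\ell$, and give the bidder the valuation $\beta^\ell v$. Let $q_\ell$ be the probability that the level is at least $\ell$. Then
\begin{equation}\label{eq:tail}
q_\ell\beta^\ell=\frac{1-\beta^{\ell-K}}{1-\beta^{-K}},
\end{equation}
which decreases from $1$ at $\ell=0$ to $0$ at $\ell=K$. In particular, the best price for the grand bundle earns exactly $V$.

\subsection{An Upper Bound on Revenue}

Given a mechanism, let $e_\ell$ be the probability that it allocates a violation for $(\ell,v)$ to the type $\beta^\ell v$, where $v$ is drawn from $F_\ell$.

\begin{lemma}\label{lem:upper}
Every mechanism for $P_\beta$ has revenue at most $V\bigl(1+\sum_{\ell=0}^{K-2}e_\ell\bigr)$.
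\end{lemma}

\begin{proof}
Conditioned on level $\ell$, let $u_\ell$ be the bidder's expected utility and let $\beta^\ell X_\ell$ be her expected value for what she receives. Then $0\le X_\ell\le V$, and her expected payment is $\beta^\ell X_\ell-u_\ell$.

Draw $(v_\ell,v_{\ell+1})$ from the coupling, and let type $\beta^{\ell+1}v_{\ell+1}$ imitate type $\beta^\ell v_\ell$. Given $v_\ell$, the set $S$ that she receives is independent of $v_{\ell+1}$. If $S$ is not a violation, the conditional expectation of $v_{\ell+1}(S)$ is at least $v_\ell(S)$. In any case it is at least $v_\ell(S)-V$. Averaging (IC) therefore gives
\[
u_{\ell+1}\ \ge\ \beta^{\ell+1}(X_\ell-Ve_\ell)-(\beta^\ell X_\ell-u_\ell).
\]
The bidder's overall expected utility is $u_0+\sum_{\ell\le K-2}q_{\ell+1}(u_{\ell+1}-u_\ell)$, and $u_0\ge0$ by (IR). Subtracting this from the welfare $\sum_\ell(q_\ell-q_{\ell+1})\beta^\ell X_\ell$, we find that the revenue is at most
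\[
\sum_{\ell=0}^{K-1}\bigl(q_\ell\beta^\ell-q_{\ell+1}\beta^{\ell+1}\bigr)X_\ell\ +\ V\sum_{\ell=0}^{K-2}q_{\ell+1}\beta^{\ell+1}e_\ell .
\]
By~\eqref{eq:tail}, the coefficients in the first sum are non-negative and add up to $1$, and those in the second sum are at most $1$.
\end{proof}

\subsection{A Lower Bound on Revenue}

For $\phi,\gamma>0$, we call a ladder \emph{$(\phi,\gamma)$-separated} if there are lotteries $A_0,\dots,A_{K-1}$ such that, for every $\ell$, a valuation $v$ drawn from $F_\ell$ satisfies the following with probability at least $\phi$:
\begin{equation}\label{eq:sep}
v(A_\ell)\ge\gamma,\qquad\text{and}\qquad v(A_\ell)\ge v(A_j)+\gamma\ \text{ for all } j<\ell .
\end{equation}

\begin{lemma}\label{lem:lower}
If the ladder is $(\phi,\gamma)$-separated, then some menu with positive prices earns at least $\phi\gamma K/4$ from $P_\beta$.
\end{lemma}

\begin{proof}
Offer each $A_\ell$ at price $\gamma\beta^\ell/2$. A type $\beta^\ell v$ that satisfies~\eqref{eq:sep} strictly prefers offer $\ell$ to staying home and to every offer $j<\ell$. So she pays at least $\gamma\beta^\ell/2$. Level $\ell$ has probability at least $(1-1/\beta)\beta^{-\ell}\ge\beta^{-\ell}/2$, and hence contributes at least $\phi\gamma/4$.
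\end{proof}

\subsection{From Ladders to Inapproximability}

The next statement has a little slack, so that it also applies to priors that contain additional types.

\begin{corollary}\label{cor:reduction}
Suppose that a polynomial-time reduction maps the instances of an {\tt NP}-hard promise problem to explicitly listed ladders, and to priors that contain all the types of $P_\beta$ for some $\beta$, so that:
\begin{enumerate}
\item[(a)] every mechanism has revenue at most $V(2+\sum_\ell e_\ell)$;
\item[(b)] for a no-instance there are no violations;
\item[(c)] for a yes-instance $\OPT\ge3\rho V$.
\end{enumerate}
Then these priors are inapproximable within $\rho$.
\end{corollary}

\begin{proof}
A no-instance has $\OPT\le2V$, and a yes-instance has $\OPT/\rho\ge3V$. This proves part (i) of Definition~\ref{def:inapprox}.

For part (ii), let $(\mathcal C,\mathcal S)$ be an efficient solution with revenue at least $\OPT/\rho$. Run $\mathcal C$, choose $\ell\le K-2$ uniformly, draw $v$ from $F_\ell$, and run $\mathcal S$ on the type $\beta^\ell v$. Accept if the allocated set is a violation, which can be checked in polynomial time. We never accept a no-instance. For a yes-instance, (a) and (c) show that $\sum_\ell e_\ell\ge1$ in expectation over the coins of $\mathcal C$, so we accept with probability at least $1/K$. If we cut off the computation at $2K$ times the bound on its expected running time, this probability remains at least $1/(2K)$. Repeating $O(K)$ times gives an {\tt RP} algorithm.
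\end{proof}

\section{A Budget-Additive Ladder}\label{sec:construction}

Fix a constant integer $D>5$. We start from a graph $G$ on $r$ vertices with minimum degree at least $r/2$, and with the promise that
\[
\alpha(G)\ge r^{1-1/D}\quad\text{(a yes-instance)}\qquad\text{or}\qquad \alpha(G)\le r^{1/D}\quad\text{(a no-instance)}.
\]
This problem is {\tt NP}-hard. Indeed, take a graph from Fact~\ref{fact:large} with $\delta=1/(2D)$, and double its number of vertices by adding vertices that are adjacent to all others. This does not change $\alpha(G)$. We set
\[
d=\bigl\lceil r^{1-1/D}\bigr\rceil,\qquad T=\Bigl\lfloor \frac{r^{1-1/D}}{4D}\Bigr\rfloor,\qquad M=2DT,\qquad U=DM+1,\qquad V=dU+1 .
\]
Every valuation in the ladder has the form $S\mapsto\min\{x(S),V\}$. Each item is either \emph{low}, \emph{plain} or \emph{high}, with value $U-M$, $U$ or $V$ respectively, and at most $D$ items are low. The parameters are chosen so that $d$ plain items miss the budget by exactly $1$, while any $d+1$ items reach it, since
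\begin{equation}\label{eq:reach}
(d+1)U-DM=V .
\end{equation}

\subsection{One Random Block}\label{sec:block}

A \emph{block} is a set of $r$ items, identified with the vertices of $G$. A block is \emph{active at vertex $t$} if $t$ is low, the neighbors of $t$ are high, and its other items are plain.

\begin{lemma}\label{lem:block}
Let $G$ be a no-instance. Let $x$ be a value vector with at most $D-1$ low items, in which all items of a block $Z$ are plain. Let $x^t$ be obtained from $x$ by making $Z$ active at $t$. Then, for a uniformly random vertex $t$ and every set $S$ of items,
\[
\E_t\bigl[\min\{x^t(S),V\}\bigr]\ \ge\ \min\{x(S),V\}.
\]
\end{lemma}

\begin{proof}
If $S$ is disjoint from $Z$, the two sides are equal. If $S$ contains an item that is high in $x$, that item stays high and the left side is $V$. If $|S|\ge d+1$, the left side is $V$ by~\eqref{eq:reach}.

In the remaining case $S$ meets $Z$ and $x(S)\le dU=V-1$. With probability at least $1/2$ the vertex $t$ has a neighbor in $S\cap Z$, by the bound on the minimum degree. The value of $S$ then rises to $V$, a gain of at least $1$. If $t$ has no neighbor in $S\cap Z$, the value falls by $M$ when $t\in S$, and is otherwise unchanged. The vertices of $S\cap Z$ with no neighbor in $S\cap Z$ form an independent set. So the expected change is at least
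\[
\frac12-\frac{M\alpha(G)}{r}\ \ge\ \frac12-\frac{r^{1-1/D}}{2}\cdot\frac{r^{1/D}}{r}\ =\ 0.\qedhere
\]
\end{proof}

\subsection{A Tree of Blocks}\label{sec:tree}

Take the complete $T$-ary tree of depth $D$, and number its $K=T^D$ leaves $0,\dots,K-1$ from left to right. Every node other than the root has its own block, and these blocks make up the set $N$ of items. We count a leaf among its own ancestors.

To sample from $F_\ell$, draw independent uniform vertices $t_1,\dots,t_D$ of $G$, and set the item values as follows:
\begin{itemize}
\item the block of the ancestor of $\ell$ at depth $h$ is active at $t_h$, for $h=1,\dots,D$;
\item if all leaves under a node are smaller than $\ell$, all items in its block are high;
\item if all leaves under a node are larger than $\ell$, all items in its block are plain.
\end{itemize}
Each of these $r^D$ valuations has exactly $D$ low items and at least one high item, so $v(N)=V$. To couple $F_\ell$ with $F_{\ell+1}$, let $h$ be the depth of the lowest common ancestor of $\ell$ and $\ell+1$. We keep $t_1,\dots,t_h$ and draw $t_{h+1},\dots,t_D$ afresh.

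\begin{lemma}\label{lem:no}
If $G$ is a no-instance, this ladder has no violations.
\end{lemma}

\begin{proof}
Only two kinds of blocks differ between $v_\ell$ and $v_{\ell+1}$. A node that is an ancestor of $\ell$ but not of $\ell+1$ has $\ell$ as its last leaf, so its block changes from active to all high. A node that is an ancestor of $\ell+1$ but not of $\ell$ has $\ell+1$ as its first leaf, so its block changes from all plain to active at a fresh random vertex.

Make the changes of the first kind. They lower no item value, and leave $h$ low items. Then make the $D-h$ changes of the second kind one at a time. Before each of them there are at most $D-1$ low items. So by Lemma~\ref{lem:block}, none of them lowers the conditional expected value of any set.
\end{proof}

\begin{lemma}\label{lem:yes}
If $G$ is a yes-instance, this ladder is $(1/r,\,1)$-separated.
\end{lemma}

\begin{proof}
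Let $I$ be an independent set of size $d$. For $\ell\le K-2$, let $\mathcal Z_\ell$ be the set of nodes that have an ancestor of $\ell$ as a sibling to their left. Then $1\le|\mathcal Z_\ell|\le DT$, and the subtrees of these nodes partition the leaves larger than $\ell$. The lottery $A_\ell$ picks a uniform node of $\mathcal Z_\ell$ and gives the copy of $I$ in its block. We set $A_{K-1}=N$.

Fix a level $\ell$, and a valuation $v$ of this level whose vertices $t_1,\dots,t_D$ all lie in $I$. This event has probability $(d/r)^D\ge1/r$. The blocks of $\mathcal Z_\ell$ are plain for $v$, so $v(A_\ell)\ge dU=V-1$. This inequality also holds for $\ell=K-1$.

Now let $j<\ell$. One node of $\mathcal Z_j$ is an ancestor of $\ell$, so its block is active at a vertex of $I$. Since $I$ is independent, its copy in this block has one low item and no high item, and is worth $V-1-M$. Every other outcome of $A_j$ is worth at most $V$. Hence
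\[
v(A_j)\ \le\ V-\frac{M+1}{DT}\ <\ V-2,
\]
and~\eqref{eq:sep} holds with $\gamma=1$.
\end{proof}

\section{Proof of Theorem 1: Hardness for a Budget-Additive Bidder}\label{sec:proof}

Let $D=\lceil5/\epsilon\rceil$ and $\rho=r^{D-5}$. For large $r$, the ladder of Section~\ref{sec:construction} satisfies
\[
\frac{r^{D-1}}{(8D)^D}\le K\le \frac{r^{D-1}}{(4D)^D},\qquad V\le r^2,\qquad n\le2rK\le r^D .
\]
It can therefore be listed in polynomial time, and
\begin{equation}\label{eq:gap}
\frac{K}{8r}\ \ge\ 3\rho V .
\end{equation}

\subsection{Hardness with a Correlated Budget}

Consider the prior $P_2$. Its types are budget-additive, and its numbers have polynomially many bits. Lemma~\ref{lem:upper} gives condition (a) of Corollary~\ref{cor:reduction}, and Lemma~\ref{lem:no} gives condition (b). For a yes-instance, Lemmas~\ref{lem:lower} and~\ref{lem:yes} give $\OPT\ge K/(4r)$, so condition (c) follows from~\eqref{eq:gap}.

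Here $L=K$, $H=2^{K-1}$ and $k=Kr^D$. Each of $n$, $L$, $1+\ln H$ and $\sqrt k$ is at most $r^D$. Thus each factor in Theorem~\ref{thm:main} is at most $r^{D(1-\epsilon)}\le\rho$.

The best price for the grand bundle always earns $V$. For a no-instance this is exactly optimal by Lemma~\ref{lem:upper}, while for a yes-instance $\OPT\ge3n^{1-\epsilon}V$. This proves the statement about bundling.

\subsection{Hardness with an Independent Budget}

We now draw the level of the values and the level of the budget independently. The bidder's value is the minimum of two quantities, so almost all of the surplus comes from the event that the two levels agree.

Let $b=4nK$ and $\beta=b^2$. Draw $\ell$ and $\ell'$ independently from $\{0,\dots,K-1\}$, with probabilities proportional to $b^{-\ell}$ and $b^{-\ell'}$. Draw a value vector $x$ as in $F_\ell$. The bidder has item values $\beta^\ell x$ and budget $\beta^{\ell'}V$. These are independent, and the prior can be listed in polynomial time.

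Conditioned on $\ell=\ell'$, the prior is exactly $P_\beta$. This event has probability at least $\Pr[\ell=\ell'=0]\ge(1-1/b)^2\ge1/2$. For a yes-instance, the menu of Lemma~\ref{lem:lower} therefore earns at least $K/(8r)$, and~\eqref{eq:gap} gives condition (c).

A pair $(\ell,\ell')$ has probability at most $b^{-\ell-\ell'}$, and its types value the grand bundle at no more than $nV\beta^{\min\{\ell,\ell'\}}$. By (IR), the types with $\ell\ne\ell'$ contribute at most
\[
nV\sum_{\ell\ne\ell'}b^{-|\ell-\ell'|}\ \le\ \frac{2nKV}{b-1}\ \le\ V
\]
to the revenue of any mechanism. The types with $\ell=\ell'$ contribute at most $V(1+\sum_\ell e_\ell)$ by Lemma~\ref{lem:upper}. This gives condition (a), and condition (b) is unchanged.

Finally, $n$ and $L$ are as before, and $H=\beta^{K-1}$, so $1+\ln H\le1+2K\ln(4nK)\le r^D$. Corollary~\ref{cor:reduction} gives the first three bounds of the theorem for this prior. \qed

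\section{Beyond Budget-Additive Bidders}\label{sec:beyond}

\begin{theorem}\label{thm:beyond}
Fix $\epsilon\in(0,1)$. For a single OXS bidder, and for a single coverage bidder, with an explicitly listed prior, optimal mechanism design is inapproximable within each of $n^{1-\epsilon}$, $k^{1-\epsilon}$ and $(1+\ln H)^{1-\epsilon}$.

Moreover, there is an absolute constant $C$ with the following property. For every sufficiently large fixed power of two $k$, the problem for a coverage bidder with $k$ types is inapproximable within $k/(\log_2k)^C$, even if all values are polynomially bounded integers.
\end{theorem}

For these classes it is already hard to compare two valuations. So one type per level suffices, and we can afford a tree of logarithmic depth.

\subsection{From Two Valuations to a Ladder}

Let $R$ and $J$ be positive integers. Let $f$ and $g$ be monotone non-negative functions on the subsets of a nonempty set $E$, both bounded by $\min\{R,\,J|S|\}$.

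Take the complete binary tree of depth $D$, with leaves $0,\dots,K-1$ from left to right, where $K=2^D$. The items are divided into \emph{layers} $h=0,\dots,D-1$. Layer $h$ has a copy $E_z$ of $E$ for each node $z$ at depth $h$, and $R$ \emph{spare} copies of $E$.

Fix a leaf $\ell$ and a layer $h$, and let $z$ be the ancestor of $\ell$ at depth $h$. The \emph{jokers} $Q_{\ell,h}$ are the spare items of the layer, together with the copies that belong to nodes to the left of $z$. Let $\psi_{\ell,h}(S)$ be $f(S\cap E_z)$ if $\ell$ is under the left child of $z$, and $g(S\cap E_z)$ otherwise. The distribution $F_\ell$ is supported on the single valuation
\[
v_\ell(S)=\sum_{h=0}^{D-1}\min\bigl\{R,\ J\,|S\cap Q_{\ell,h}|+\psi_{\ell,h}(S)\bigr\}.
\]
Because of the spare items, this is a ladder with cap $V=DR$.

\begin{lemma}\label{lem:pair}
If $f\le g$ on all sets, this ladder has no violations. If some $W\subseteq E$ satisfies
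\[
\gamma:=\bigl(c-g(W)\bigr)-D\bigl(c-f(W)\bigr)>0,\qquad\text{where } c=\min\{R,\,J|W|\},
\]
then the ladder is $(1,\gamma)$-separated.
\end{lemma}

\begin{proof}
As $\ell$ increases, the contribution of a copy $E_z$ inside the minimum is successively $0$, $f(S\cap E_z)$, $g(S\cap E_z)$ and $J|S\cap E_z|$. If $f\le g$, this sequence is non-decreasing, so $v_\ell\le v_{\ell+1}$.

For the second claim, let the set $A_\ell$ contain one copy of $W$ in each layer $h$. If $\ell$ is under the left child of its ancestor $z$ at depth $h$, we take this copy in $E_z$. Otherwise we take it in a spare copy of $E$. Each layer contributes either $f(W)$ or $c\ge f(W)$ to $v_\ell(A_\ell)$, so $v_\ell(A_\ell)\ge Df(W)$.

Let $j<\ell$. Each layer of $A_j$ has $|W|$ items and contributes at most $c$ to $v_\ell(A_j)$. At the lowest common ancestor of $j$ and $\ell$, leaf $j$ is on the left and leaf $\ell$ is on the right, so that layer contributes exactly $g(W)$. Thus
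\[
v_\ell(A_j)\le(D-1)c+g(W)=Df(W)-\gamma .
\]
Since $(D-1)c+g(W)\ge0$, we also have $Df(W)\ge\gamma$.
\end{proof}

\subsection{OXS Bidders}\label{sec:oxs}

We use the standard reduction from {\sc Clique} to finding a small set that violates Hall's condition (see~\cite{McCormick}). Suppose we ask whether $G$ has a clique of size $s$, where $4\le s<r$ and $G$ has at least one edge. Let $E$ be the set of edges and let $d=\binom s2$. Create a slot for each vertex and $d-s-1$ common slots. Let $R=r+d-s-1\ge d$ be the number of slots, and let $J=1$.

For $f$, join every edge to the same $d$ slots, so that $f(S)=\min\{|S|,d\}$. For $g$, join every edge to its two endpoints and to all common slots, and let $g(S)$ be the size of a maximum matching of $S$.

Each $v_\ell$ is OXS with unit weights. Give each layer its own $R$ slots, join the jokers to all of them, and join $E_z$ to them as in $f$ or $g$. A maximum matching in the layer then has size $\min\{R,\ |S\cap Q_{\ell,h}|+\psi_{\ell,h}(S)\}$.

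Suppose that a set $X$ of at most $d$ edges violates Hall's condition for $g$. If $X$ touches $w$ vertices, then $|X|\ge w+d-s$. This implies $w\le s$ and
\[
\binom w2-w\ \ge\ |X|-w\ \ge\ \binom s2-s .
\]
As $s\ge4$, we must have $w=s$ and $|X|=d$, so $X$ is the edge set of a clique of size $s$. If there is no such clique, every set of at most $d$ edges can thus be matched, and $f\le g$.

If there is such a clique, let $W$ be its edge set. Then $c=f(W)=d$ and $g(W)\le d-1$, so $\gamma\ge1$.

\subsection{Coverage Bidders}\label{sec:coverage}

Let $G$ be a graph and let $a\le r$ be a positive integer. The set $E$ has two items $y^+$ and $y^-$ for each vertex $y$. The universe consists of the vertices and $a$ extra elements, and $R=J=r+a$.

In $f$, both $y^+$ and $y^-$ cover only $y$. In $g$, the item $y^-$ covers $y$, the item $y^+$ covers the neighbors of $y$, and every item covers all the extra elements.

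Each $v_\ell$ is a coverage function with unit weights. Give each layer its own copy of the universe, let each joker cover all of it, and let $E_z$ cover it as in $f$ or $g$.

Suppose that $\alpha(G)\le a$, and let $S\ne\emptyset$. If a vertex $y$ is covered by $S$ in $f$ but not in $g$, then $y^+\in S$, and $S$ contains no item $w^+$ with $w$ adjacent to $y$. Such vertices form an independent set, so there are at most $a$ of them. The extra elements make up for them, and hence $f\le g$.

Given an independent set $I$, let $W=\{y^+:y\in I\}\cup\{y^-:y\notin I\}$. Then $c=R$ and $f(W)=r$, while in $g$ no vertex of $I$ is covered. So
\begin{equation}\label{eq:cov}
\gamma\ \ge\ |I|-Da .
\end{equation}

\subsection{Proof of Theorem 2}

We apply Corollary~\ref{cor:reduction} to $P_2$. Conditions (a) and (b) follow from Lemmas~\ref{lem:upper} and~\ref{lem:pair}, so it remains to check (c).

For the first claim, let $D=\lceil(5/\epsilon)\log_2r\rceil$, so that $K$ is polynomial in $r$ and $K^\epsilon\ge r^5$. For OXS bidders we use Section~\ref{sec:oxs}. For coverage bidders we use Fact~\ref{fact:large} with $\delta=1/3$ and $a=\lfloor r^{1/3}\rfloor$, and~\eqref{eq:cov} gives $\gamma\ge r^{2/3}-Dr^{1/3}\ge1$ for a yes-instance.

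In both cases $|E|\le r^2$ and $R\le r^2$, so $n=|E|(K-1+DR)$ lies between $K$ and $2r^2K$. For a yes-instance, Lemma~\ref{lem:lower} gives
\[
\frac{\OPT}{V}\ \ge\ \frac{K}{4DR}\ \ge\ \frac{r^3K^{1-\epsilon}}{4D}\ \ge\ 3n^{1-\epsilon}.
\]
Since $1+\ln H\le k=K\le n$, all three bounds follow.

For the second claim, $k=K=2^D$ is a constant. Let $m=O(\log D)$ be the least integer with $(c_0/a_0)^m\ge2D$. Replace the graph of Fact~\ref{fact:pcp} by the graph on $m$-tuples of its vertices in which two tuples are adjacent if they are adjacent in some coordinate. This raises both the number of vertices and the independence number to the power $m$. Let $r$ be the new number of vertices, and let $a=\lfloor a_0^mr\rfloor$.

A no-instance has $\alpha(G)\le a$. For a yes-instance, \eqref{eq:cov} gives $\gamma\ge c_0^mr/2$. As $V\le2Dr$, Lemma~\ref{lem:lower} yields
\[
\frac{\OPT}{V}\ \ge\ \frac{c_0^m\,k}{16D}\ \ge\ \frac{3k}{D^C}
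\]
for an absolute constant $C$. All values are integers of size at most $2^kV=O(r)$. \qed

\section{Simple Upper Bounds}\label{sec:alg}

\begin{theorem}\label{thm:alg}
For a single bidder with an explicitly listed prior:
\begin{enumerate}
\item for any monotone valuations, the best price for the grand bundle approximates $\OPT$ within $\min\{k,\,1+\ln H\}$;
\item for budget-additive valuations with $L$ different budgets, there is a polynomial-time $(L+1)$-approximation;
\item for budget-additive valuations that all have the same item values, there is a fully polynomial-time approximation scheme.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi$ be the revenue of the best price for the grand bundle. We may restrict attention to mechanisms with non-negative prices. Indeed, if the lowest expected price is negative, raising all prices equally until it is zero preserves (IC) and (IR).

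(1) By (IR), $\OPT\le\E[v(N)]$. Each type contributes at most $\Pi$ to this expectation, so $\E[v(N)]\le k\Pi$. Also, the least possible value of $v(N)$ is at most $\Pi$, and $\Pr[v(N)\ge p]\le\Pi/p$. Integrating over $p$ gives $\E[v(N)]\le(1+\ln H)\Pi$.

(2) The types with $x(N)\le B$ are additive. A linear program over their prices and marginal allocation probabilities finds the menu that earns the most from them. Each of its lotteries can be supported on at most $n+1$ nested sets, so every type can evaluate the menu efficiently. The other types pay a non-negative amount for it. Those other types have $v(N)=B$, so for each of the $L$ budgets they contribute at most $\Pi$ to the revenue of any mechanism. The better of this menu and the grand bundle is thus an $(L+1)$-approximation.

(3) Let $\eta=\epsilon^2/k$. The trimming algorithm for subset sum~\cite{IK} computes, in time polynomial in the input size and $1/\eta$, a family $\mathcal F$ of sets such that every $S$ has an $S'\in\mathcal F$ with $(1-\eta)x(S)\le x(S')\le x(S)$. We find the best menu of lotteries over $\mathcal F$ by linear programming.

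To bound its revenue we use the standard discounting argument (see~\cite{CHK}). Take an optimal menu, including the offer of nothing for free. Replace each set $S$ by $S'$, and multiply all prices by $1-\epsilon$. A type $v$ loses between $0$ and $\eta v(N)$ in value on each lottery. Suppose she switches from an offer with original price $p$ to one with original price $p'$. Adding the inequalities that express her two choices gives $\epsilon p'\ge\epsilon p-\eta v(N)$. By part (1), $\E[v(N)]\le k\cdot\OPT$. The new revenue is therefore at least $(1-\epsilon)(\OPT-\eta k\cdot\OPT/\epsilon)=(1-\epsilon)^2\,\OPT$.
\end{proof}

\section{Conclusion}

With an explicit prior, additive and unit-demand bidders can be served optimally. We have shown that for budget-additive, OXS and coverage bidders, no efficient mechanism has a worst-case guarantee in terms of $H$ that is substantially better than that of selling the grand bundle, unless ${\tt NP}={\tt RP}$. For the last two classes the same holds in terms of $k$.

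Three questions remain. For a budget-additive bidder we do not determine the right exponent of $k$, which lies between $1/2$ and $1$. Our proofs do not exclude a constant-factor approximation for budget-additive or OXS bidders with polynomially bounded integer values. Finally, we make the budget independent of the item values but leave the item values correlated. The approximability of a budget-additive bidder whose budget and values are all independent is open.

\end{document}
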